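# The Battery as a Clock: Sharp Age Bounds for Energy-Harvesting Slotted ALOHA and the Cost of a Common Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider feedback-free slotted ALOHA in which each device uses its battery level to decide whether to transmit and how much energy to spend. Interference cancellation benefits from packets of unequal energy. We ask whether each device should vary its packet energy, or whether different devices should use different energies. Our starting point is a lower bound on the average age of information (AoI) in which a packet of $b$ energy units provides at most the regularity of a $(b+1)$-stage timer. We then consider $U\to\infty$ devices with update probability $\lambda/U$, adjustable harvesting rates, and a slot-by-slot receiver satisfying two mild conditions. For $\lambda$ above an explicit threshold, we determine the minimum average AoI to within $O(1)$ slots and attain it with one fixed packet energy per device. Requiring a common design for all devices costs an asymptotic factor of at most two, and interference cancellation receivers come arbitrarily close to this factor. Without capture, we also find the asymptotically optimal common policy for a given harvesting rate, provided that energy and updates are sufficiently frequent.

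## I. Introduction

In an energy-harvesting sensor, the battery does two jobs. It powers the transmissions, and it also spaces them, because it takes time to refill. The second job matters for the age of information (AoI), which is lower when updates are delivered at regular intervals.

Ngo, Durisi, Munari, Lázaro, and Graell i Amat [1] exhibited both roles in a feedback-free slotted ALOHA network. In their protocol, all devices draw the packet energy from the same battery-dependent distribution. They showed that a harvesting battery is equivalent to a random timer. Using a heuristic numerical search, they found that a receiver with successive interference cancellation (SIC) favors a mixture of packet energies, and that faster harvesting can increase the AoI.

The two roles are in conflict: a device that varies its packet energy also varies its recharge time. This paper asks how good a clock a battery can be, and how much freshness is lost when every device must produce the whole mixture of energies by itself.

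### A. Related Works

*1) AoI in Random Access Without Feedback:* On the collision channel, memoryless slotted ALOHA with $U$ devices achieves an average AoI of about $eU$ [2], [3]. The closest recent work is that of Zhu *et al.* [4]. For generate-at-will traffic, they showed that the best common protocol with independent backoff times achieves about $2.156\,U$. Their analysis includes channel errors, but concerns renewal transmissions and has no capture or battery. Battery-dependent policies were introduced in [1] and its conference version [5]. Their transmission times generally do not form a renewal process, and we know of no sharp converse for them. The AoI under randomly selected power levels is studied, without energy harvesting, in [6].

*2) AoI With Energy Harvesting:* Optimal single-link policies for finite batteries are derived in [7], [8]. For an infinite battery, unit harvesting rate, success probability $p$, and no feedback, the minimum AoI is $1/p-1/2$ [9]. These works give the sensor a perfect clock in addition to its battery.

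*3) Precision of Markovian Clocks:* Aldous and Shepp [10] proved that the Erlang law has the smallest coefficient of variation among phase-type laws of a given order. See [11] for a discrete-time version. Pietzonka, Barato, and Seifert [12] bounded the long-run fluctuations of Markov currents by decomposing the stationary flow into cycles [13]. We borrow this decomposition, and apply it to the waiting time for a delivery when different transitions have different loss probabilities.

### B. Contribution

The network results below are for $U\to\infty$ with update probability $\lambda/U$ and a fixed battery capacity $E$.

- We prove an AoI lower bound for every battery-dependent policy under independent packet losses. It is attained to within half a slot by suitable single-energy policies (Theorem 1).
- We show that treating the losses as independent, which is the simplification tested numerically in [1], changes the average AoI by a relative $O(1/U)$, uniformly over policies (Lemma 3).
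- When each device has its own policy and harvesting rate, we give a converse for every $\lambda$. It is tight to within $O(1)$ slots for $\lambda$ above an explicit threshold $\lambda_0$ (Theorem 2).
- For $\lambda\ge\lambda_0$, we characterize the receivers for which a common design is asymptotically optimal. The worst-case loss factor over receivers and battery capacities is exactly two (Theorem 3).
- Without capture and for $\lambda\ge\lambda_0$, no controller with $E+1$ states improves on a battery of capacity $E$ by more than $O(1)$ slots (Corollary 1). For a given harvesting rate in an explicit range, we solve the average-AoI optimization of [1] without capture, and prove that faster harvesting hurts (Theorem 4).

### C. Paper Outline and Notation

Section II gives the model. Sections III and IV treat a single device and the network, respectively. Section V specializes to decoding without capture. Section VI contains examples, and Section VII concludes. Longer proofs are in the appendix.

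We write $[m:n]=\{m,\dots,n\}$, and $|\mathbf x|$ for the sum of the entries of a nonnegative vector. Constants in $O(\cdot)$ may depend on $E$, $\lambda$, and the receiver, but not on the policies or the harvesting rates.

## II. System Model

### A. Energy Harvesting and Medium Access

There are $U$ independent devices, each with a battery of $E$ units. There is no feedback. In each slot, independently, a device obtains a new update with probability $\alpha=\lambda/U\le1/2$. An update can be sent only in the slot in which it is obtained.

A device that starts a slot with battery level $i$ transmits with $b\in[1:i]$ units with probability $\rho_{i,b}$, where $\sum_{b\ge1}\rho_{i,b}\le\alpha$. It is silent with the remaining probability $\rho_{i,0}$. It then harvests one unit with probability $\gamma\in(0,1]$, unless its battery is full. These are the dynamics of [1].

We call $(\gamma,\{\rho_{i,b}\})$ the *design* of the device. Except in Theorem 4, we treat $\gamma$ as adjustable. A device with ample supply can lower $\gamma$ by dropping each arriving unit with a fixed probability. By [1, Th. 4], $\gamma$ is also the timer parameter of multi-threshold slotted ALOHA.

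The full state is reachable from every level, so the battery has a unique stationary distribution $\{\nu_i\}$. All devices are in steady state. We write $r_b=\sum_i\nu_i\rho_{i,b}$ and $r=\sum_{b\ge1}r_b$, and exclude designs with $r=0$, whose AoI is infinite. The *load* is $\mathbf G=(G_1,\dots,G_E)$, where $G_b$ is the sum of $r_b$ over all devices. Thus $|\mathbf G|\le\lambda$.

### B. Receiver

A packet of energy $b$ is decoded with probability $s_b(\mathbf k)$, where $k_j$ is the number of other packets of energy $j$ in its slot. Given the transmissions, decoding is independent across slots. We assume that
$$
\sigma=\min_b s_b(\mathbf 0)>0,\qquad |\mathbf k|\,s_b(\mathbf k)\to0\ \text{ as }|\mathbf k|\to\infty. \tag{1}
$$
Both receivers considered in [1] satisfy (1).

Let $\mathbf K$ have independent Poisson entries with means $G_1,\dots,G_E$, and define
$$
\omega_b(\mathbf G)=\mathbb E[s_b(\mathbf K)],\qquad T(\mathbf G)=\sum_bG_b\,\omega_b(\mathbf G).
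$$
Each $\omega_b$ is positive and Lipschitz. With $\mathbf e_b$ the $b$th unit vector, the throughput is $T(\mathbf G)=\mathbb E[\sum_bK_bs_b(\mathbf K-\mathbf e_b)]$. By (1), it vanishes as $|\mathbf G|\to\infty$.

### C. Age of Information

The AoI of a device grows at unit rate and is reset to $1$ at the end of a slot with a delivery. Let $\bar\Delta_u$ be its steady-state average for device $u$. If $Y$ is the time between deliveries, then $\bar\Delta_u=1+\mathbb E[Y^2]/(2\mathbb E[Y])$ [1, Th. 1].

Let $W$ be the number of slots from a fixed slot to the next delivery, both included. Between two deliveries, $W$ takes the values $Y,Y-1,\dots,1$. Therefore
$$
\bar\Delta_u=\tfrac12+\mathbb E[W]. \tag{2}
$$
We denote by $\Delta_{\rm ind}$ the infimum of $U^{-1}\sum_u\bar\Delta_u$ over individual designs. We denote by $\Delta_{\rm com}$ the infimum when all devices share one design, including $\gamma$.

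## III. Markov Analysis of a Single Device

In this section, packets of energy $b$ are decoded independently with a given probability $p_b\in(0,1]$. We write $D(\mathbf p)$ for the resulting average AoI. By coupling, $D$ is nonincreasing in each $p_b$.

### A. A Quadratic Expression for the AoI

Let $h_i$ be the mean of $W$ from battery level $i$. An *edge* $e=(i,b,j)$ is a one-slot transition from level $i$ to level $j$ in which $b$ units are spent. Its *flow* $f_e$ is its stationary probability. With $p_0=0$, set
$$
w_e=p_bh_j,\qquad d_e=h_i-h_j+w_e.
$$
The silent loops $(i,0,i)$ have $w_e=d_e=0$, and we delete them. What remains are the *up edges* $(i,0,i+1)$ and the *transmission edges*, which have $b\ge1$ and $j\in\{i-b,i-b+1\}$.

**Lemma 1 (AoI in terms of edge flows).** We have
$$
\sum_{e\text{ leaving }i}f_ed_e=\nu_i\ \text{ for every }i,\qquad \sum_ef_ew_e=1, \tag{3}
$$
$$
D(\mathbf p)-\frac12=\frac12\sum_ef_ed_e^2+\sum_{e:\,b\ge1}f_e\Big(\frac1{p_b}-\frac12\Big)w_e^2. \tag{4}
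$$

*Proof.* Let $P_e$ be the probability of $e$ given its initial level. Conditioning on the first slot shows that $h_i$ equals $1$ plus the mean of $(1-p_b)h_j$. Equivalently,
$$
\sum_{e\text{ leaving }i}P_ed_e=1. \tag{5}
$$
This gives the first part of (3). By stationarity, $\sum_ef_e(h_i-h_j)=\sum_ef_e(h_i^2-h_j^2)=0$. Summing the first part of (3) over $i$ therefore gives the second.

Next, (2) and (3) give $D-\frac12=\sum_i\nu_ih_i=\sum_ef_eh_id_e$. Substituting
$$
2h_id_e=d_e^2+h_i^2-h_j^2+p_b(2-p_b)h_j^2
$$
yields (4). ∎

### B. Cycles of the Battery

At each level, inflow equals outflow. We can thus write $f_e=\sum_{C\ni e}f_C$, with $f_C\ge0$ and $C$ ranging over simple directed cycles, loops included. To obtain this decomposition, repeatedly pick a cycle with positive flow and subtract its smallest edge flow.

**Lemma 2 (One packet per cycle).** Every simple cycle contains exactly one transmission edge. If this edge has energy $b$, the cycle has $b$ or $b+1$ edges.

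*Proof.* A loop is a transmission edge with $b=1$. Consider any other cycle, with lowest level $x$ and highest level $y$. The level rises only by single steps, so the simple path from $x$ to $y$ is $x,x+1,\dots,y$. No level is left for the return path, which is hence a single transmission edge. Its energy satisfies $y-x\in\{b-1,b\}$. ∎

### C. The Lower Bound

Define
$$
c_b(p)=\frac1p-\frac{b}{2(b+1)},\qquad \psi=\sum_{b=1}^E\frac{r_b}{c_b(p_b)}.
$$
A *fixed-energy policy* with parameters $(b,\rho)$ transmits only when the battery is full. It then does so with probability $\rho\le\alpha$ and energy $b$.

For comparison, an *$n$-state controller* is any stationary Markov chain on $n$ states, with one recurrent class, whose transitions are labeled by packet energies in $[0:E]$. It transmits only when it has a new update, and it is not limited by a battery.

**Theorem 1 (Energy units as clock ticks).** Every design satisfies
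$$
D(\mathbf p)\ge\frac12+\frac1\psi. \tag{6}
$$
A fixed-energy policy with $\rho=\gamma$ satisfies $D(\mathbf p)\le1+1/\psi$. An $n$-state controller satisfies (6) with each $c_b(p_b)$ replaced by $c_{n-1}(p_b)$.

*Proof.* Consider a cycle $C$ with $\ell$ edges. Let $b$ and $w_C$ be the energy and the value of $w_e$ on its transmission edge, and let $c_C=c_b(p_b)$. The differences $h_i-h_j$ cancel around the cycle, so $\sum_{e\in C}d_e=w_C$. By Lemma 2,
$$
S_C:=\frac12\sum_{e\in C}d_e^2-\frac{w_C^2}{2(b+1)}
=\frac12\sum_{e\in C}\Big(d_e-\frac{w_C}{\ell}\Big)^2+\frac{w_C^2}{2}\Big(\frac1\ell-\frac1{b+1}\Big)\ge0. \tag{7}
$$
Now (4) reads $D-\frac12=\sum_Cf_C(c_Cw_C^2+S_C)$. Since $\sum_Cf_Cw_C=1$ and $\sum_Cf_C/c_C=\psi$, we obtain
$$
D-\frac12-\frac1\psi=\sum_Cf_C\Big[S_C+c_C\Big(w_C-\frac1{c_C\psi}\Big)^2\Big]. \tag{8}
$$
This proves (6).

Under a fixed-energy policy, the times $X$ between transmissions are independent and identically distributed. Moreover, $X+1$ is a sum of independent geometric variables, $b$ with parameter $\gamma$ and one with parameter $\rho$. Since $Y$ is a geometric sum of copies of $X$,
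$$
D=1+\Big(\frac1{p_b}-\frac12\Big)\mathbb E[X]+\frac{\operatorname{Var}X}{2\mathbb E[X]}, \tag{9}
$$
where
$$
\mathbb E[X]=\frac b\gamma+\frac1\rho-1,\qquad \operatorname{Var}X=\frac{b(1-\gamma)}{\gamma^2}+\frac{1-\rho}{\rho^2}.
$$
For $\rho=\gamma$ and $m=\mathbb E[X]=1/r_b$, the variance is $(m+1)(m-b)/(b+1)\le m^2/(b+1)$. Hence $D\le1+c_b(p_b)m=1+1/\psi$.

Lemma 1 also holds for a controller. A simple cycle then has at most $n$ edges, and $\sum_{e\in C}d_e=\sum_{e\in C}w_e$. As $w_e\ge0$, the Cauchy–Schwarz inequality gives $\sum_{e\in C}d_e^2\ge n^{-1}\sum_{e\in C}w_e^2$. Thus
$$
D-\tfrac12\ge\sum_{e:\,b\ge1}f_e\,c_{n-1}(p_b)\,w_e^2.
$$
A second application of Cauchy–Schwarz, with $\sum_ef_ew_e=1$, completes the proof. ∎

The capacity $E$ does not appear in $c_b$. The bound depends on the energy spent on each packet, however much energy the device can store.

## IV. AoI Analysis of the Network

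### A. Removing the Dependence Between Losses

Let $\mathbf p_u$ contain the steady-state decoding probabilities of the packets of device $u$. Then $D_u(\mathbf p_u)$ is the approximate AoI obtained from [1, Simplification 1].

**Lemma 3 (Uniform accuracy of the approximation).** For all designs, and also for all controllers,
$$
\bar\Delta_u=\big(1+O(1/U)\big)D_u(\mathbf p_u)=\big(1+O(1/U)\big)D_u(\boldsymbol\omega(\mathbf G)).
$$
The constants depend only on $\lambda$ and $\sigma$.

*Proof.* See Appendix A. ∎

### B. Minimum Average AoI

Define
$$
\Psi(\mathbf G)=\sum_{b=1}^E\frac{G_b}{c_b(\omega_b(\mathbf G))}
=\sum_{b=1}^E\frac{G_b\,\omega_b(\mathbf G)}{1-\frac{b}{2(b+1)}\,\omega_b(\mathbf G)}.
$$
Since $T\le\Psi\le2T$, the function $\Psi$ attains a maximum $\Psi^*>0$ on $[0,\infty)^E$, and its maximizers form a compact set. Hence the threshold
$$
\lambda_0=\sup\big\{(b+1)\,c_b(\omega_b(\mathbf G))\,\Psi^*:\ \Psi(\mathbf G)=\Psi^*,\ G_b>0\big\}
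$$
is finite. Below, $\mathbf G^*$ is any maximizer and $c_b^*=c_b(\omega_b(\mathbf G^*))$.

**Theorem 2 (Minimum AoI with individual designs).** For every $\lambda$, we have $\Delta_{\rm ind}\ge U/\Psi^*-O(1)$. If $\lambda\ge\lambda_0$, then
$$
\Delta_{\rm ind}=\frac U{\Psi^*}+O(1).
$$
This value is attained by fixed-energy policies under which every device has average AoI $U/\Psi^*+O(1)$.

*Proof.* Apply Theorem 1 to each device with $\mathbf p=\boldsymbol\omega(\mathbf G)$. The resulting quantities $\psi_u$ sum to $\Psi(\mathbf G)\le\Psi^*$. By convexity, $U^{-1}\sum_u1/\psi_u\ge U/\Psi^*$. Lemma 3 then gives the lower bound.

For achievability, note that the numbers $G_b^*/(c_b^*\Psi^*)$ sum to one. For each $b$ with $G_b^*>0$, assign energy $b$ to this fraction of the devices, up to rounding. Put $m_b=U/(c_b^*\Psi^*)$, and give these devices the fixed-energy policy with
$$
\rho=\gamma=(b+1)/m_b.
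$$
The condition $\lambda\ge\lambda_0$ ensures that $\rho\le\alpha$. The mean time between transmissions is $m_b-1$, so the load is $\mathbf G^*+O(1/U)$. By Theorem 1 and Lemma 3, each device has average AoI $c_b^*m_b+O(1)=U/\Psi^*+O(1)$. ∎

**Remark 1 (Lower update rates).** Let $\kappa=\max\{c_b^*\Psi^*:G_b^*>0\}$. For every $\lambda>\kappa$,
$$
\Delta_{\rm ind}\le U\Big(\frac1{\Psi^*}+\frac{\kappa}{2\lambda^2}\Big)+O(1). \tag{10}
$$
Indeed, whenever $(b+1)/m_b>\alpha$, use instead $\rho=\alpha$ and $b/\gamma=m_b-1/\alpha$. The load is unchanged, and $\operatorname{Var}X\le m_b^2/(b+1)+1/\alpha^2$. Substitution into (9) gives (10).

### C. The Cost of a Common Design

For an integer $M\ge2$, the *$M$-SIC receiver* operates on a noiseless channel as follows. It decodes and removes a strongest remaining packet if that packet carries at least a fraction $1/M$ of the remaining energy, and otherwise it stops. This is SIC with signal-to-interference threshold $1/(M-1)$, and it satisfies (1).

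**Theorem 3 (Common versus individual designs).** Let $\lambda\ge\lambda_0$ and $U\to\infty$.

1. For every receiver satisfying (1), $\limsup\Delta_{\rm com}/\Delta_{\rm ind}\le2$.
2. If some maximizer of $\Psi$ has exactly one nonzero entry, then $\Delta_{\rm com}=\Delta_{\rm ind}+O(1)$. Otherwise, $\liminf\Delta_{\rm com}/\Delta_{\rm ind}>1$.
3. For every $R<2$, there are $E$ and $M$ such that the $M$-SIC receiver has $\liminf\Delta_{\rm com}/\Delta_{\rm ind}\ge R$, for every $\lambda$ at or above its threshold $\lambda_0$.

*Proof.* For part 1, take $\gamma=1$ and transmit only at full battery, with $\rho_{E,b}=G_b^*/U$. This is feasible because $|\mathbf G^*|\le\kappa\le\lambda_0$. Recharging takes fewer than $E$ slots, so the load is $\mathbf G^*+O(1/U)$ and $h_i\le h_E+E$. By (5), $h_E\sum_b\rho_{E,b}p_b\le1+\alpha E$. Lemma 3 now gives
$$
\Delta_{\rm com}\le U/T(\mathbf G^*)+O(1)\le2U/\Psi^*+O(1).
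$$

If $\mathbf G^*$ has one nonzero entry, the construction in Theorem 2 is a common design. The rest of part 2 is proved in Appendix B, and part 3 in Appendix C. ∎

## V. The Case of Decoding Without Capture

Suppose now that $s_b(\mathbf k)=0$ for $\mathbf k\ne\mathbf 0$, and that $\sigma_b=s_b(\mathbf 0)$ is nondecreasing in $b$. At total load $g=|\mathbf G|$, we have $\omega_b=\sigma_be^{-g}$. Define
$$
F_0(g)=\frac1g\Big(\frac{e^g}{\sigma_E}-\frac E{2(E+1)}\Big).
$$
Differentiation shows that $F_0$ decreases up to the unique root $g_E\in(0,1)$ of
$$
(1-g)e^g=\frac{\sigma_EE}{2(E+1)},
$$
and increases afterwards. Its minimum is $e^{g_E}/\sigma_E$.

**Corollary 1 (The battery is an optimal finite-state controller).** Without capture, $1/\Psi^*=e^{g_E}/\sigma_E$ and $\lambda_0=(E+1)g_E$. Moreover, every network of independent $(E+1)$-state controllers has average AoI at least $U/\Psi^*-O(1)$.

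*Proof.* For fixed $g$, the quantity $c_b(\sigma_be^{-g})$ is uniquely minimized at $b=E$. The largest value of $\Psi$ at total load $g$ is therefore $1/F_0(g)$, which gives $\Psi^*$ and $\lambda_0$. For controllers, the quantities in the last part of Theorem 1 satisfy $\sum_u\psi_u\le1/F_0(g)$. The converse in Theorem 2 then applies unchanged. ∎

We next return to the optimization in [1], where the harvesting rate $\gamma=\eta/U$ is given and the policy is common. Define
$$
F(g,\eta)=\frac{e^g}{\sigma_Eg}-\frac E\eta+\frac{E(E+1)g}{2\eta^2},\qquad A(\eta)=\min_{g>0}F(g,\eta).
$$
The function $F$ is convex in $g$. Its minimizer $g(\eta)\in(0,1)$ solves
$$
\frac{(1-g)e^g}{\sigma_Eg^2}=\frac{E(E+1)}{2\eta^2}. \tag{11}
$$

**Theorem 4 (Optimal policy for a given harvesting rate).** Consider decoding without capture, and assume that
$$
\eta\ge(E+1)g_E,\qquad \frac1{g(\eta)}\ge\frac E\eta+\frac1\lambda. \tag{12}
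$$
The minimum average AoI over common policies is $UA(\eta)+O(1)$. It is attained, to within $O(1)$, by the fixed-energy policy with $b=E$ and $1/\rho=U(1/g(\eta)-E/\eta)$. On $[(E+1)g_E,\infty)$, the function $A$ increases strictly from $e^{g_E}/\sigma_E$ to $e/\sigma_E$.

*Proof.* For the converse, let $g=Ur$. By Lemma 3 and monotonicity, it suffices to bound $D$ when every $p_b$ equals $p=\sigma_Ee^{-g}$.

If $g>\eta/(E+1)$, Theorem 1 and the first condition in (12) give
$$
\frac DU\ge F_0(g)\ge F_0\Big(\frac\eta{E+1}\Big)=F\Big(\frac\eta{E+1},\eta\Big)\ge A(\eta).
$$

Otherwise, put $\delta=1/\gamma$ and $t=1/r-E\delta$, so that $t\ge\delta$. Energy is harvested at rate at least $\gamma(1-\nu_E)$ and spent at rate at most $Er$. Hence $\nu_E\ge1-Er\delta=rt$. The edges leaving level $E$ are transmission edges, so their total flow $\phi$ is at most $r$. By Lemma 2, all edges together have flow at most $(E+1)r$.

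Use $d_e^2/2\ge td_e-t^2/2$ on the edges leaving $E$, and $d_e^2/2\ge\delta d_e-\delta^2/2$ on the others. By (3),
$$
\frac12\sum_ef_ed_e^2\ge t\nu_E+\delta(1-\nu_E)-\frac{t^2\phi}2-\frac{\delta^2((E+1)r-\phi)}2\ge\frac r2(t^2+E\delta^2).
$$
The last step holds because the middle expression is nondecreasing in $\nu_E$ and nonincreasing in $\phi$. Also, $\sum_ef_ew_e^2\ge1/r$ by (3) and Cauchy–Schwarz. Thus (4) gives
$$
D\ge\frac{1/p-1/2}{r}+\frac r2(t^2+E\delta^2)=UF(g,\eta)\ge UA(\eta).
$$

By (11), $g(\eta)$ increases strictly from $g_E$ to $1$ as $\eta$ increases from $(E+1)g_E$. The stated policy has $\rho\le\alpha$ by (12), and its load is $g(\eta)+O(1/U)$. By (9) and Lemma 3, its average AoI is at most $UA(\eta)+O(1)$.

Finally, $g(\eta)>g_E$ and (11) imply $(E+1)g(\eta)<\eta$. Therefore
$$
A'(\eta)=\frac E{\eta^2}\Big(1-\frac{(E+1)g(\eta)}\eta\Big)>0
$$
for $\eta>(E+1)g_E$. The two limiting values follow by substitution. ∎

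## VI. Numerical Examples and Discussions

### A. Without Capture

For the collision channel, where $\sigma_E=1$, Corollary 1 gives the following values.

| $E$ | $1$ | $2$ | $4$ | $8$ | $\to\infty$ |
|---|---|---|---|---|---|
| load $g_E$ | 0.898 | 0.859 | 0.825 | 0.800 | 0.768 |
| normalized AoI $1/\Psi^*$ | 2.455 | 2.360 | 2.281 | 2.226 | 2.156 |
| threshold $\lambda_0$ | 1.80 | 2.58 | 4.12 | 7.20 | $\infty$ |

The column $E=1$ explains both the height and the onset of the plateau in [1, Fig. 13]. The last column agrees with the constant that [4] obtains using backoff counters whose size grows with $U$.

The setting $E=8$, $\lambda=2$ of [1] lies below $\lambda_0$. There, Theorem 2 and (10) place the asymptotic minimum normalized AoI between $2.226$ and $2.327$. Condition (12) holds for all $\eta\ge16$, which corresponds to $\gamma\ge0.016$ at $U=1000$. Theorem 4 thus accounts for most of the rising branch of the no-capture AoI curve in [1, Fig. 12].

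### B. With Capture

A common design can be strictly suboptimal already for $E=2$. Consider SIC with unit noise energy and a signal-to-interference-plus-noise threshold of one. This receiver decodes a lone packet, or two packets of different energies, and nothing else. Hence
$$
\omega_1=(1+G_2)e^{-G_1-G_2},\qquad \omega_2=(1+G_1)e^{-G_1-G_2}.
$$
With a single energy, the channel is a collision channel and $\Psi<0.43$. On the other hand, $\Psi(0.6,0.6)>0.67$. Every maximizer therefore uses both energies, and Theorem 3 gives a strict loss.

The factor two is a worst case. Our construction approaches it slowly, with an error of order $\ln\ln E/\ln E$.

## VII. Conclusions

Every simple cycle of a harvesting battery contains exactly one transmission, which ties the regularity of the updates to the energy of each packet. For large networks with adjustable harvesting rates and sufficiently frequent updates, this fact determines the minimum average AoI of battery-driven slotted ALOHA. The minimum is reached by giving each device one packet energy and a matching harvesting rate. A common design can have almost twice this AoI.

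We have not determined the exact minimum for $\lambda<\lambda_0$, the best policy for a given harvesting rate outside (12), or the exact value of $\Delta_{\rm com}$ under capture.

## Appendix

### A. Proof of Lemma 3

We use only that the devices are independent and stationary, and that they transmit only when they have a new update. We expand the AoI over runs of lost packets, as is done for renewal transmissions in [4], and then apply a Lindeberg replacement argument.

Let $1\le\tau_1<\tau_2<\cdots$ be the transmission slots of device $u$ from slot $1$ onward. Then
$$
W=\tau_1+\sum_{k\ge1}(\tau_{k+1}-\tau_k)\,\mathbb 1\{\text{the first }k\text{ packets are lost}\}. \tag{13}
$$
Let $(X_k)$ be the stationary sequence of intertransmission times, as seen from a typical transmission. The interval covering a fixed slot is length-biased. By Cauchy–Schwarz, for any $\mathbf p$,
$$
\mathbb E[\tau_{k+1}-\tau_k]=r\,\mathbb E[X_0X_k]\le r\,\mathbb E[X_0^2]\le2\,\mathbb E[\tau_1]\le2D_u(\mathbf p). \tag{14}
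$$

Fix $k$ and condition on all transmissions of $u$. Replace the other devices, one at a time, by memoryless devices with the same one-slot energy distribution. Each memoryless device can also be realized so that it transmits only upon Bernoulli$(\alpha)$ updates. After all replacements, the packets of $u$ are decoded independently with probabilities $\mathbf p_u$.

Consider one replacement. Let $\mathbf z\in[0:E]^k$ list the energies used by the replaced device in slots $\tau_1,\dots,\tau_k$, and let $n$ be the number of its nonzero entries. Let $\Phi(\mathbf z)$ be the conditional probability that all $k$ packets of $u$ are lost.

If $z_l=0$ and none of the remaining $U-2$ devices has an update in slot $\tau_l$, then packet $l$ is decoded with probability at least $\sigma$. Updates are independent across slots, so
$$
0\le\Phi(\mathbf z)\le\theta^{k-n},\qquad \theta=1-\sigma(1-\alpha)^{U-2}.
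$$
Set
$$
Q(\mathbf z)=\Phi(\mathbf z)-\Phi(\mathbf 0)-\sum_{l=1}^k\big(\Phi(z_l\mathbf e_l)-\Phi(\mathbf 0)\big).
$$
The mean of $\Phi-Q$ depends only on one-slot marginals, so the replacement does not change it. We have $Q=0$ for $n\le1$. For $n\ge2$, $Q$ is a difference of two sums, each with $n$ terms in $[0,\theta^{k-n}]$. Hence $|Q|\le n(n-1)\theta^{k-n}$.

This bound is nondecreasing in $n$, and $n$ is at most the number of updates in the $k$ slots, which is binomial$(k,\alpha)$. Both before and after the replacement, we therefore have
$$
\mathbb E|Q|\le k(k-1)\alpha^2(1-\epsilon)^{k-2},\qquad \epsilon=\sigma(1-\alpha)^{U-1}\ge\epsilon_0:=\sigma e^{-2\lambda}.
$$
Summing over the replacements and over $k$, and using (13) and (14), we obtain
$$
|\bar\Delta_u-D_u(\mathbf p_u)|\le8U\alpha^2\epsilon_0^{-3}D_u(\mathbf p_u).
$$
This proves the first equality of the lemma.

For the second, we use Le Cam's Poisson coupling. In one slot, the packet-count vector of a device with transmission rate $r$ is at total variation distance $r(1-e^{-r})\le\alpha^2$ from a vector of independent Poisson variables with the same means. Adding a Poisson vector for $u$ itself costs at most $\alpha$. Thus
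$$
|p_{u,b}-\omega_b(\mathbf G)|\le U\alpha^2+\alpha=O(1/U).
$$
Both probabilities are at least $\epsilon_0$. The corresponding probabilities of $k$ consecutive losses hence differ by at most $O(1/U)\,k(1-\epsilon_0)^{k-1}$. Another use of (13) and (14) completes the proof. ∎

### B. Proof of Theorem 3, Part 2

Suppose that, along a sequence $U\to\infty$, common designs satisfy $\bar\Delta_u/U\to1/\Psi^*$. We show that some maximizer of $\Psi$ has exactly one nonzero entry.

Use Section III with $\mathbf p=\boldsymbol\omega(\mathbf G)$. Multiply all flows by $U$, and divide $h$, $d$, and $w$ by $U$. This leaves (3) unchanged. Pass to a subsequence along which $\mathbf G$, $\{\nu_i\}$, and the finitely many cycle flows converge, and along which $U\gamma\to\eta\in[0,\infty]$.

By Lemma 3 and (6), the limiting load $\mathbf G^*$ maximizes $\Psi$, and the rescaled right side of (8) tends to zero. Call a cycle *active* if its limiting flow is positive.

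For an active cycle of energy $b$, (8) gives $w_C\to1/(c_b^*\Psi^*)$ and $S_C\to0$. By (7), the cycle has $b+1$ edges, and on each of them
$$
d_e\to\delta_C:=\frac1{(b+1)c_b^*\Psi^*}.
$$
In particular, active cycles that share an edge have the same $\delta_C$. At the bottom level $x$ of the cycle, $h_x=w_C/p_b$. Along each up edge, $h$ drops by $d_e$. Hence, with $y=x+b$ the top level,
$$
h_x\to\frac1{\Psi^*}+\frac{b\delta_C}2,\qquad h_y\to\frac1{\Psi^*}-\frac{b\delta_C}2. \tag{15}
$$
So no level is both the top of one active cycle and the bottom of another.

For an edge $e$ of an inactive cycle $C$, we have $f_C|d_e|\le(f_C\cdot f_ed_e^2)^{1/2}\to0$, because $f_ed_e^2$ is bounded by (4). In the limit, (3) therefore becomes
$$
\nu_i=\sum_{C\text{ active, through }i}f_C\,\delta_C. \tag{16}
$$
The rescaled flow on the up edge from a level $i<E$ is $U\gamma\rho_{i,0}\nu_i$, and $\rho_{i,0}\to1$.

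Choose an active cycle $C_0$ whose bottom $x$ is lowest. Every active cycle through $x$ uses the up edge from $x$. By (16), $\nu_x$ equals $\delta_{C_0}$ times the limiting flow of this edge, which is positive. It follows that $\eta=1/\delta_{C_0}$.

We claim that every active cycle $C$ with $\delta_C=1/\eta$ has top $E$. Suppose that its top is $y<E$. Since $y$ is not the bottom of an active cycle, every active cycle $C'$ through $y$ uses the up edge into $y$. Hence $\delta_{C'}=1/\eta$. By (16), these cycles have total flow $\eta\nu_y$. But those that use the up edge out of $y$ already have total flow $\eta\nu_y$, and $C$ is not among them. This contradiction proves the claim.

Consequently, $C_0$ covers $[x:E]$. Every active cycle shares an up edge with $C_0$, so it has $\delta_C=1/\eta$ and top $E$. By (15), its energy $b$ satisfies $h_E\to1/\Psi^*-b/(2\eta)$. All active cycles therefore have the same energy, and $\mathbf G^*$ has exactly one nonzero entry. ∎

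### C. Proof of Theorem 3, Part 3

Fix $\epsilon\in(0,1)$ and $E\ge3$, and put $L=1+\ln E$. We take $M\ge8E/\epsilon^2$ sufficiently large.

*1) Individual Designs:* Take $G_b=(1-\epsilon)M/b$. A slot with packet counts $n_1,\dots,n_E$ is fully decoded if $\sum_{i\le j}in_i\le Mj$ for every $j$. By the law of large numbers, $\omega_b(\mathbf G)\to1$ as $M\to\infty$. Hence
$$
\frac{\Psi(\mathbf G)}M\to(1-\epsilon)\sum_{b=1}^E\Big(\frac1b+\frac1{b+2}\Big)>(1-\epsilon)(2L-4).
$$
For large $M$, this gives
$$
\Psi^*\ge(1-\epsilon)M(2L-4). \tag{17}
$$

*2) Overloaded Energies:* Consider any common design, and let $\mu_j=\sum_{i\le j}iG_i$. Call $j$ *overloaded* if $\mu_j>(1+\epsilon)Mj$.

A packet of energy $b\le j$ can be decoded only if the other packets of energy at most $j$ have total energy at most $Mj$. Under the Poisson law, this total has mean $\mu_j$ and variance at most $j\mu_j$. For overloaded $j$, Chebyshev's inequality gives
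$$
\omega_b(\mathbf G)\le\frac{4j}{\epsilon^2\mu_j}\le\frac4{\epsilon^2M}\le\frac1E,\qquad b\le j. \tag{18}
$$

If $E$ is overloaded, then $\mu_E\ge|\mathbf G|$ and (18) give $T(\mathbf G)\le4E/\epsilon^2$. By Theorem 1, $D\ge U/(2T(\mathbf G))\ge U/M$, which is stronger than the bound (21) below.

Otherwise, let $B-1$ be the largest overloaded energy, with $B=1$ if there is none. By (18),
$$
p_b:=\min\{1,b/B\}\ge\omega_b(\mathbf G)\quad\text{for all }b.
$$
It thus suffices to bound $D(\mathbf p)$ from below.

*3) Variation of $h$:* Let $\delta=2/\gamma$ and $\tilde h_i=\max\{h_i,B\delta\}$. We show by induction on $i$ that
$$
\tilde h_i-\tilde h_{i+1}\le\delta,\qquad 0\le i<E.
$$
This is immediate if $h_i\le B\delta$. Otherwise, for each transmission edge $(i,b,j)$, the induction hypothesis gives $h_j\le h_i+b\delta\le(1+b/B)h_i$. Since $(1-p_b)(1+b/B)\le1$, every such edge has $d_e\ge0$. Now (5) gives $\gamma\rho_{i,0}(h_i-h_{i+1})\le1$. As $\rho_{i,0}\ge1/2$, the induction step follows.

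On a transmission edge with $b\ge B$, we have $w_e=h_j$, $d_e=h_i$, and $h_j\le\tilde h_i+b\delta\le h_i+2b\delta$. With $t_b=4b/\gamma$, we thus have
$$
d_e\ge w_e-t_b\quad(b\ge B),\qquad \sum_br_bt_b\le4. \tag{19}
$$
The second inequality holds because energy is spent no faster than it is harvested.

*4) Lower Bound on the AoI:* Put $m=(1+\epsilon)M/U$ and $a=1/(mL)$. Per unit of flow, a transmission edge with $b<B$ contributes to (4) at least
$$
\frac{w_e^2}{2p_b}\ge2aw_e-2a^2p_b.
$$
By (19), a transmission edge with $b\ge B$ contributes
$$
\frac{w_e^2+d_e^2}2\ge\max\{2aw_e-2a^2,\ a(w_e+d_e)-a^2\}\ge2aw_e-a^2-a\min\{a,t_b\}.
$$
Dropping the up edges and using $\sum_ef_ew_e=1$, we get
$$
\frac{D(\mathbf p)}a\ge2-2a\sum_{b<B}\frac{br_b}B-a\sum_{b\ge B}r_b-\sum_{b\ge B}r_b\min\{a,t_b\}. \tag{20}
$$

No $j\ge B$ is overloaded, so $\sum_{i\le j}ir_i\le mj$ for these $j$. In particular, the first sum in (20) is at most $m$. Summation by parts gives
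$$
\sum_{b=x}^yr_b\le m\Big(1+\ln\frac yx\Big),\qquad B\le x\le y\le E.
$$
Hence the second sum is at most $mL=1/a$. We split the third sum into three parts.

- Energies with $t_b\le a/L$ contribute at most $mL\cdot a/L=1/L$.
- Energies with $t_b\ge aL$ contribute at most $\sum_br_bt_b/L\le4/L$.
- The remaining energies lie within a factor $L^2$ of each other, so they contribute at most $am(1+2\ln L)=(1+2\ln L)/L$.

Every common design therefore satisfies
$$
D(\boldsymbol\omega(\mathbf G))\ge\frac U{(1+\epsilon)ML}\Big(1-\frac{8+2\ln L}L\Big). \tag{21}
$$
Take $E$ large enough that the last factor is positive. Combining (17), (21), Lemma 3, and Theorem 2, we obtain for $\lambda\ge\lambda_0$
$$
\liminf_{U\to\infty}\frac{\Delta_{\rm com}}{\Delta_{\rm ind}}\ge\frac{1-\epsilon}{1+\epsilon}\Big(2-\frac4L\Big)\Big(1-\frac{8+2\ln L}L\Big).
$$
The right side tends to $2$ as $\epsilon\to0$ and $E\to\infty$. ∎
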